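# When one martingale measure suffices in utility maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a utility function on the real line with reasonable asymptotic elasticity, Frittelli found the optimal claim in the intersection of the $L^1(Q)$-closures of the bounded super-replicable claims, where $Q$ ranges over all separating measures of finite generalized entropy. We determine the laws of $dQ/dP$ for which the closure under one given equivalent measure $Q$ of this class can replace the intersection in every market. For locally bounded prices, the condition is that $P$ and $Q$ have the same Orlicz space. For every other law, the error can be arbitrarily close to the largest conceivable one. For continuous prices we obtain a different exact criterion, which for exponential utility is an Osgood integral test. We also characterize the laws for which the first order condition, checked under $Q$ alone, implies dual optimality in every locally bounded market.

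Keywords: *Utility Maximization, Orlicz Spaces, Minimal Entropy Martingale Measure, Verification Theorems.*

AMS classification: 60G44, 46E30, 91G10

## 1 Introduction

Consider a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfying the usual conditions, with $\mathcal F_T=\mathcal F$. Discounted prices are given by a locally bounded $\mathbb R^d$-valued semimartingale $X$. Call $H$ admissible if the integral $H\cdot X$ is bounded below by a constant, and set

$$K\triangleq\{(H\cdot X)_T\mid H\text{ admissible}\},\qquad C\triangleq(K-L^0_+)\cap L^\infty .$$

We write $M$ for the set of local martingale measures $R\ll P$, and $\overline C^R$ for the closure of $C$ in $L^1(R)$.

The utility $u:\mathbb R\to\mathbb R$ is increasing, differentiable and strictly concave, with $u'(-\infty)=+\infty$, $u'(+\infty)=0$ and $u(0)=0$. We always assume reasonable asymptotic elasticity [18]:

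$$\limsup_{x\to+\infty}\frac{xu'(x)}{u(x)}<1<\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)} .$$

Put $\Phi(y)\triangleq\sup_x\{u(x)-xy\}\ge0$ and

$$M_\Phi\triangleq\{R\in M\mid E\Phi(dR/dP)<\infty\},$$

$$K_\Phi\triangleq\{f\mid f\in L^1(R)\text{ and }E_R[f]\le0\text{ for all }R\in M_\Phi\}.$$

Suppose that we are given a measure $Q\in M_\Phi$ equivalent to $P$, with density $Z$. Let $U(x)$, $W_Q(x)$ and $U_Q(x)$ be the suprema of $Eu(x+f)$, subject to $Eu^-(x+f)<\infty$, over the respective sets

$$K_\Phi,\qquad \overline C^Q,\qquad\{f\in L^1(Q)\mid E_Q[f]\le0\}.$$

We use the following results of Frittelli [9] (Theorems 1 and 3, Propositions 2–4 and Corollary 1 there).

**(F1)** $K_\Phi=\bigcap_{R\in M_\Phi}\overline C^R$. The supremum $U(x)$ is attained, and it equals $\sup_{g\in K}Eu(x+g)$.

**(F2)** For $\lambda>0$ let $F_\lambda\triangleq\Phi'(\lambda Z)$. Then $\Phi(\lambda Z)$ and $u(-F_\lambda)$ belong to $L^1(P)$, and $F_\lambda\in L^1(Q)$. The measure $Q$ solves the dual problem

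$$\min_{R\in M}E\Phi\Big(\lambda\frac{dR}{dP}\Big)\tag{1}$$

if and only if $f_\lambda\triangleq E_Q[F_\lambda]-F_\lambda$ belongs to $K_\Phi$.

**(F3)** $U_Q(x)=\min_{\lambda>0}\{\lambda x+E\Phi(\lambda Z)\}$, and bounded claims give the same supremum.

In particular,

$$u(x)\le U(x)\le W_Q(x)\le U_Q(x),\tag{2}$$

and by strict convexity $u(x)<U_Q(x)$ unless $Q=P$.

Both (F1) and (F2) refer to the whole of $M_\Phi$, whereas in a concrete model one often knows a single martingale measure. We ask how far these results can be improved by using that measure alone.

Define the loss function $\ell(m)\triangleq-u(-m)$, $m\ge0$, and its conjugate $\ell^*(y)\triangleq\sup_{m\ge0}\{my-\ell(m)\}$. The Orlicz space $L^\ell=L^\ell(P)$ consists of the $g$ for which

$$\|g\|_\ell\triangleq\inf\{c>0\mid E\ell(|g|/c)\le1\}$$

is finite. The spaces $L^{\ell^*}$ and $L^\ell(Q)$ are defined likewise.

**Definition 1** *The measure $Q$ is sufficient if every $f\in\overline C^Q$ with $f^-\in L^\ell$ belongs to $K_\Phi$.*

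The constraint $Eu^-(x+f)<\infty$ implies $f^-\in L^\ell$. So if $Q$ is sufficient, the problems defining $W_Q(x)$ and $U(x)$ have the same feasible claims, the same value and the same solution.

From now on $\nu$ is a law on $(0,\infty)$ with mean one and $\int\Phi\,d\nu<\infty$. A *market of type $\nu$* is a market as above, together with a measure $Q$ whose density $Z$ has law $\nu$ under $P$. Conditions on $\nu$ are stated on the *canonical space* $(0,\infty)\times(0,1)$, where $P$ is the product of $\nu$ and Lebesgue measure, $Z$ is the first coordinate and $dQ=Z\,dP$.

Our main result is the following dichotomy.

**Theorem 1** *Consider, on the canonical space, the condition*

$$L^\ell(Q)=L^\ell(P).\tag{3}$$

*i) If (3) holds, then $Q$ is sufficient in every locally bounded market of type $\nu$.*

*ii) If (3) fails, then for all $x\in\mathbb R$ and $\delta>0$ there is a market of type $\nu$, with one bounded asset, in which*

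$$U(x)\le u(x)+\delta\qquad\text{and}\qquad W_Q(x)\ge U_Q(x)-\delta .$$

By (2), the gap in ii) is as large as it can be. The market offers almost nothing, and yet the closure under $Q$ makes it look almost as good as a complete market. If $\ell(m)$ is of order $m^p$ at infinity, with $p>1$, then (3) means that $Z$ and $1/Z$ are bounded.

The asset in ii) has jumps, and the threshold moves when jumps are excluded. For $g\in L^1_+(Q)$ and $0<s\le1$, let

$$\Lambda_g(s)\triangleq\min_{a\ge0}\{as+E_Q[(g-a)^+]\}.$$

This is the integral over $(0,s)$ of the decreasing rearrangement of $g$ under $Q$.

**Theorem 2** *Consider, on the canonical space, the condition*

$$\liminf_{s\downarrow0}\frac{\Lambda_h(s)\,\Lambda_{\varphi/Z}(s)}{s}=0\qquad\text{for all }h\in L^\ell_+,\ \varphi\in L^{\ell^*}_+ .\tag{4}$$

*i) If (4) holds, then $Q$ is sufficient in every market of type $\nu$ with continuous $X$.*

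*ii) If (4) fails, there is a market of type $\nu$, with one bounded continuous asset, in which $W_Q(x)>U(x)$ for some $x$.*

The third result concerns (F2). If $Q$ solves (1), then $f_\lambda\in\overline C^Q$ by (F1). This necessary condition involves no other measure. It holds whenever $f_\lambda=(H\cdot X)_T$ and $H\cdot X$ is a $Q$-martingale, as one sees by stopping and truncating $H$. For $F\in L^1(Q)$ define

$$\Gamma(F)\triangleq\sup_{\mathcal G}\big\|(E_Q[F\mid\mathcal G])^+\big\|_\ell ,$$

where $\mathcal G$ runs over the finite sub-$\sigma$-fields. The conditional expectation is taken under $Q$ and the norm under $P$.

**Theorem 3** *Let $\lambda>0$, and compute $\Gamma(F_\lambda)$ on the canonical space.*

*i) If $\Gamma(F_\lambda)<\infty$, then in every locally bounded market of type $\nu$ the measure $Q$ solves (1) if and only if $f_\lambda\in\overline C^Q$.*

*ii) If $\Gamma(F_\lambda)=\infty$, there is a market of type $\nu$, with one bounded asset, in which $f_\lambda=(H\cdot X)_T$ for a $Q$-martingale $H\cdot X$, and $Q$ does not solve (1).*

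The positive statements rest on estimates for $Q$-martingales in the Orlicz norm of $P$. In the examples, a large debt can be moved under $Q$ to events that cost almost no utility, while a second martingale measure shows that it is never repaid.

### 1.1 The dual meaning of sufficiency

Let $M^Q\triangleq\{R\in M\mid dR/dQ\in L^\infty\}$. By a theorem of Kabanov and Stricker [11], $M^Q$ is always dense in $M$ in total variation. The next proposition shows that Theorems 1 and 2 identify the laws for which density always holds in the norm attached to the utility.

**Proposition 1** *$Q$ is sufficient if and only if the density of every element of $M_\Phi$ is a limit in $L^{\ell^*}$ of densities of elements of $M^Q$.*

### 1.2 The exponential utility

Let $u(x)=1-e^{-x}$. Problem (1) then amounts to minimizing the relative entropy $\operatorname{Ent}(R)\triangleq E_R[\log(dR/dP)]$. A gap between $W_Q$ and $U$ at one $x$ is a gap at every $x$. On the canonical space put

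$$e(p)\triangleq\sup\{\operatorname{Ent}(Q(\cdot\mid A))\mid P(A)\ge p\},\qquad 0<p<1 .$$

**Corollary 1** *For the exponential utility:*

*(a) condition (3) holds if and only if $E[Z^{1+\delta}+Z^{-\delta}]<\infty$ for some $\delta>0$;*

*(b) condition (4) holds if and only if*

$$\int_{0+}\frac{dp}{p\,e(p)}=\infty ;$$

*(c) $\Gamma(F_\lambda)<\infty$ if and only if there is a constant $c$ such that*

$$E_Q[\log Z\mid A]\le c\Big(1+\log\frac1{P(A)}\Big)\quad\text{whenever }P(A)>0.\tag{5}$$

Thus the usual candidate for the minimal entropy martingale measure needs no test against other measures once (5) holds. This is the case, for instance, if its density is bounded or has the two moments in (a).

**Example 1** Let $Z$ be bounded, with $-\log P(\log Z<-t)\sim t/(\log t)^\theta$ as $t\to\infty$, where $\theta\ge0$. Then (3) holds only for $\theta=0$, and (4) holds exactly for $\theta\le1$.

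**Example 2** Let $-\log P(\log Z>t)\sim t^a$ and $-\log P(\log Z<-t)\sim t^b$, where $0<b<1<a$. Then (3) fails, and (5) holds exactly when $ab\ge1$.

### 1.3 On related literature

The representation (F1) was developed into a duality for unbounded claims by Biagini and Frittelli [5], and its assumptions were relaxed by Oertel and Owen [12]. These papers keep a whole family of pricing measures. Biagini and Černý [3], [4] define admissibility under $P$, starting from strategies whose running losses lie in $L^\ell$. Proposition 2 below uses the same pairing of $L^\ell$ with $L^{\ell^*}$.

Particular examples show that one measure can fail. Schachermayer [19] constructed, for exponential utility, a buy-and-hold strategy that is optimal in a market with two assets and ceases to be so when the unused asset is removed. Černý and Kallsen [6] gave a false candidate for the variance-optimal measure. Martingales that are uniformly integrable under one martingale measure and not under another go back to [17], and we borrow this mechanism. What is new here is the exact boundary: we construct an example for every utility and every law not covered by the positive statements.

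On the positive side, Grandits and Rheinländer [10] verify entropy minimality through a $BMO$ condition. Rheinländer [13] uses an exponential moment of the quadratic variation of the candidate wealth; see also [14], Theorem 2.7 and Lemma 2.12. These are sufficient conditions on processes. Theorem 3 uses only the terminal law and is the best possible statement of that kind.

For the exponential Orlicz space, (3) is familiar from information geometry. Corollary 1 (a) is due to Santacroce, Siri and Trivellato ([15], Theorem 4.7), who apply this class of densities to exponential utility in [16].

Unlike (F1)–(F3), our positive statements are proved only for locally bounded $X$. We also do not determine the analogue of Theorem 3 for continuous prices, where Theorem 2 i) gives a further sufficient condition.

## 2 Proofs and auxiliary results

In a market of type $\nu$, the joint law of $Z$ and finitely many other random variables can be realized on the canonical space. Therefore (3), (4) and a bound on $\Gamma(F_\lambda)$ pass from the canonical space to every such market. By martingale convergence and Fatou's lemma, $\Gamma$ is unchanged if all sub-$\sigma$-fields are allowed.

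In the constructions we adjoin, when needed, a uniform random variable independent of everything already defined. It is uniform and independent under $Q$ as well. A *strip of width $\eta$* is the event that this variable lies in a given interval of length $\eta$.

### 2.1 On the Orlicz norms

We use the standard inequalities ([8], Chapter 2)

$$\|g\|_\ell\le\sup\{E|g\rho|\mid\|\rho\|_{\ell^*}\le1\}\le2\|g\|_\ell .\tag{6}$$

**Lemma 1** *(a) If $\rho\in L^{\ell^*}_+$, then $E\ell^*(t\rho)<\infty$ for all $t>0$, and $\|\rho1_A\|_{\ell^*}\to0$ as $P(A)\to0$.*

*(b) The densities of the elements of $M_\Phi$ lie in $L^{\ell^*}$.*

*(c) $\Phi(a+b)\le\Phi(b)+\ell^*(a+b)$ for $a\ge0$ and $b>0$.*

*(d) Let $X$ be a martingale under a finite measure $\mu$ with density in $L^{\ell^*}_+$, and let $y=d\mu/dP+tZ$ with $t>0$. Then $y/E[y]$ is the density of an element of $M_\Phi$, and $U(x)\le E[\Phi(y)+xy]$.*

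**Proof.** The function $\ell^*$ vanishes on $[0,u'(0)]$, where $\Phi$ decreases, and it equals $\Phi$ on $[u'(0),\infty)$. This gives (b) and (c).

Reasonable asymptotic elasticity implies $\Phi(2y)\le\alpha\Phi(y)+\beta(y+1)$ for some constants $\alpha,\beta$ ([9], Proposition 1). An inequality of the same form then holds for $\ell^*$, and (a) follows by dominated convergence.

In (d), the entropy is finite by (a), (c) and (F2). For the bound on $U(x)$, integrate $u(x+f)\le\Phi(y)+(x+f)y$. ■

**Proof of Proposition 1.** A probability $R\ll P$ lies in $M$ exactly when $E_R\le0$ on $C$ ([9], Lemma 3). Since $C\supseteq-L^\infty_+$, the bipolar theorem in $L^1(Q)$ gives

$$\overline C^Q=\{f\in L^1(Q)\mid E_R[f]\le0\text{ for all }R\in M^Q\}.$$

By Lemma 1 (a), the dual of $L^{\ell^*}$ is $L^\ell$ (see [8]), and $L^\ell\subseteq L^1(Q)$. Apply the Hahn–Banach theorem to the cone generated by $M^Q$. It shows that the density property is equivalent to $\overline C^Q\cap L^\ell\subseteq K_\Phi$. This inclusion is equivalent to sufficiency, by monotone convergence applied to $f\wedge n$. ■

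### 2.2 Two conditions for membership in $K_\Phi$

Fix $f\in\overline C^Q$. Choose $g_n\in C$ with $E_Q|g_n-f|\le4^{-n}$, and put $w=\sum_n2^n|g_n-f|\in L^1(Q)$. Let $G$, $N$ and $\Theta$ be the càdlàg $Q$-martingales with terminal values $f$, $f^-$ and $w$. There are admissible integrals $Y^n$ with $Y^n_T\ge g_n$. They are $Q$-supermartingales, so

$$Y^n\ge G-2^{-n}\Theta\ge-N-2^{-n}\Theta .\tag{7}$$

We need two known facts about integrals with respect to a local martingale.

- An integral bounded below by an integrable random variable is a supermartingale (Ansel and Stricker [1], together with Fatou's lemma).
- Suppose a sequence of integrals is bounded below by one integrable random variable. Then there are forward convex combinations $\tilde Y^n$ of the sequence and an integral $Y$ such that $Y_t\ge\lim_{s\downarrow t,\,s\in\mathbb Q}\lim_n\tilde Y^n_s$ for all $t$, the limits existing a.s. (Delbaen and Schachermayer [7], Theorem D). Here processes are constant after $T$.

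**Proposition 2** *If $\sup_\sigma\|G_\sigma^-\|_\ell<\infty$, where $\sigma$ runs over the stopping times with values in $[0,T]$, then $f\in K_\Phi$.*

**Proof.** Let $R\in M_\Phi$ have density $\varphi$. For $j\in\mathbb N$ put $\sigma=\inf\{t\mid N_t+\Theta_t>j\}\wedge T$. By (7), the integrals $Y^n$ stopped at $\sigma$ are bounded below by $-j-N_\sigma-\Theta_\sigma\in L^1(Q)$. The second fact and (7) provide an integral $Y=H\cdot X$ with

$$Y_t\ge G_{t\wedge\sigma}\ge-j-G^-_\sigma\qquad\text{for all }t .$$

The right side is $R$-integrable by (6). Hence $Y$ is an $R$-supermartingale and $E_R[G_\sigma]\le0$. It follows that

$$E_R[f1_{\{\sigma=T\}}]\le E_R[G_\sigma^-1_{\{\sigma<T\}}]\le2\|G_\sigma^-\|_\ell\,\|\varphi1_{\{\sigma<T\}}\|_{\ell^*}.$$

As $j\to\infty$, the events $\{\sigma<T\}$ decrease to a null set, and the right side tends to zero by Lemma 1 (a). Since $f^-=G_T^-\in L^1(R)$, we obtain $f\in L^1(R)$ and $E_R[f]\le0$. ■

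The next argument uses an idea of Azéma, Gundy and Yor [2]: the defect of a continuous local martingale can be read from the tail of its maximum. Note that $E_Q[g1_A]\le\Lambda_g(Q(A))$, and that $\Lambda_g(s)/s$ is nonincreasing.

**Proposition 3** *Let $X$ be continuous and $h=f^-\in L^\ell$. If $E_R[f]>0$ for some $R\in M_\Phi$ with density $\varphi$, then*

$$\liminf_{s\downarrow0}\Lambda_h(s)\Lambda_{\varphi/Z}(s)/s>0.$$

**Proof.** Fix $0<\delta<E_R[f]$, and put $A_m=\{\sup_tN_t>m\}$ for $m>0$. Stop $Y^n$ when it first reaches $-m-1$. By continuity, the stopped terminal value is at least $-m-1$, and its $R$-expectation is at most zero. By (7), almost every path outside $A_m$ is not stopped once $n$ is large. Fatou's lemma gives

$$E_R[f1_{A_m^c}]\le(m+1)R(A_m).$$

So $(m+1)R(A_m)\ge\delta$ for all large $m$. In particular $h$ is unbounded.

Given $s$, take $m=2\Lambda_h(s)/s$, which tends to infinity as $s\downarrow0$. Doob's inequality gives

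$$mQ(A_m)\le E_Q[h1_{A_m}]\le\Lambda_h(Q(A_m)),$$

and this forces $Q(A_m)\le s$. For small $s$ we therefore have $\Lambda_{\varphi/Z}(s)\ge R(A_m)\ge\delta/(m+1)$. The lower limit is at least $\delta/2$. ■

### 2.3 A construction with jumps

In this subsection $F\in L^1(Q)$ satisfies $F^+\in L^\ell$ and $\Gamma(F)=\infty$. All strips refer to one newly adjoined uniform variable.

**Lemma 2** *Let $a,\varepsilon>0$ and let $I$ be a strip. There are finitely many disjoint non-null events $S_i\subseteq I$, on which $F$ is bounded, and weights $\omega_i>0$ with the following properties. Writing $n_i=E_Q[F\mid S_i]$ and $d_i=E[F\mid S_i]$,*

$$n_i\ge a,\qquad d_i\le n_i,\qquad\sum_i\omega_in_i=1,\qquad\Big\|\sum_i\frac{\omega_i}{P(S_i)}1_{S_i}\Big\|_{\ell^*}\le\varepsilon .$$

We call such a family an *$(a,\varepsilon)$-block* in $I$.

**Proof.** There are finite partitions $(S_i)$ of the original space for which $y=\sum_in_i^+1_{S_i}$ has arbitrarily large norm. By Fatou's lemma, this remains true after the cells are intersected with $\{|F|\le k\}$ for large $k$.

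Discard the cells with $n_i<a$ or $n_i<d_i$. On such a cell $y\le a+E[F^+\mid S_i]$. By Jensen's inequality, the norm of $y$ drops by at most $a\|1\|_\ell+\|F^+\|_\ell$.

By (6), we can therefore make $E[\rho y]$ as large as we please with $\rho\ge0$ and $\|\rho\|_{\ell^*}\le1$. After averaging, $\rho$ is constant on each remaining cell and zero elsewhere. Drop the cells where it vanishes.

Now intersect the cells with $I$, whose width we call $\eta$. This changes neither $n_i$ nor $d_i$. Let $\omega_i$ be the mass that the density $\rho1_I/(\eta E[\rho y])$ gives to the $i$-th cell. The claims hold as soon as $\eta E[\rho y]\ge1/\varepsilon$. ■

**Proposition 4** *For every $\varepsilon>0$ there are an event $B$, a filtration $(\mathcal G_k)_{k\ge1}$ on $B$, and a finite measure $R$ carried by $B$, with $P$-density $\rho$, such that:*

*(a) $P(B)\le\varepsilon$ and $\|\rho\|_{\ell^*}\le\varepsilon$;*

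*(b) on $B$, each $N_k=E_Q[F\mid\mathcal G_k]$ is bounded, and $N_k\to F$ in $L^1(Q)$;*

*(c) $(N_k)_{k\ge1}$ is an $R$-martingale and $\int N_1\,dR=1$.*

**Proof.** *The tree.* Take disjoint strips $I_0,I_1,\dots$ of total width at most $\varepsilon$. We build a tree with root $0$, whose other nodes are numbered $1,2,\dots$ in order of creation. Step $v$ creates the children of $v$, which are the members of a block in $I_v$. Thus each node $v\ge1$ has a parent $v'$ and data $S_v,n_v,d_v,\omega_v$.

At step $0$, set $\tau_0=1$ and take a $(1,\varepsilon/2)$-block. At step $v\ge1$, set

$$\tau_v=2\tau_{v'}\omega_v(n_v+1-d_v),\qquad a_v=\max\{2(n_v+1),\,2^v\tau_v\}.$$

Then take an $(a_v,\varepsilon2^{-v-1}/\tau_v)$-block in a strip $J\subseteq I_v$ so thin that

$$E_Q[|F|1_J]\le2^{-v}\min_{1\le i\le v}Q(S_i).\tag{8}$$

For $v\ge1$, let $B_v$ be the union of $S_v$ and the sets of all descendants of $v$. Put $m_v=E_Q[F\mid B_v]$ and $B=\bigcup_{v\ge1}S_v$. Every descendant $w$ of $v$ has $n_w\ge n_v$ and is created at step $v$ or later. By (8),

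$$n_v\le m_v\le n_v+1 .$$

The children of the root form generation $1$, and each generation is finite. Let $\mathcal G_k$ be generated by the sets $B_v$ of generation $k$ and by all measurable subsets of the rest of $B$. Then $N_k=m_v$ on each such $B_v$, and $N_k=F$ on the rest of $B$. That remainder is a finite union of sets $S_i$, and it increases to $B$. This proves (b).

*The measure.* Below, $\sum_w$ denotes summation over the children of $v$. Set $t_0=1$, and define recursively, for $v\ge1$,

$$r_v=t_{v'}\omega_v,\qquad t_v\sum_w\omega_w(m_w-d_v)=r_v(m_v-d_v).\tag{9}$$

Since $d_v\le n_v\le n_w/2$, the sum in (9) is at least $\frac12\sum_w\omega_wn_w=\frac12$. By induction, $0\le t_v\le\tau_v$. Since $m_w-d_v>m_v-d_v\ge0$, equation (9) also gives $\sum_wr_w\le r_v$.

Let $R$ have constant density on each $S_v$, with $R(S_v)=r_v-\sum_wr_w$. On the block created at step $v$, this density is at most $\tau_v\sum_w\omega_w1_{S_w}/P(S_w)$. Hence $\|\rho\|_{\ell^*}\le\sum_{v\ge0}\varepsilon2^{-v-1}=\varepsilon$, and (a) holds.

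For $v\ge1$ we have $\sum_wr_w\le\tau_v/a_v\le2^{-v}$. So the sum of the $r_v$ over generation $k$ tends to zero as $k\to\infty$. Telescoping gives $R(B_v)=r_v$. For $v$ in generation $k$, equation (9) now reads

$$\int_{B_v}N_{k+1}\,dR=\Big(r_v-\sum_wr_w\Big)d_v+\sum_wr_wm_w=r_vm_v=\int_{B_v}N_k\,dR .$$

This is the martingale property. Finally, summing over generation $1$,

$$\int N_1\,dR=\sum\omega_vm_v\ge\sum\omega_vn_v=1.$$

Dividing $R$ by this integral gives (c) and preserves (a). ■

**Lemma 3** *Let $(\mathcal G_k)_{k\ge0}$ be a filtration with $\mathcal G_0$ trivial. Let $Y$ be a $Q$-martingale with $Y_0=0$, each $Y_k$ bounded, and $Y_k\to f$ in $L^1(Q)$. Then there is a market with one bounded asset $X$ such that:*

*(a) $X$ is a martingale under every finite measure $\mu\ll P$ under which $Y$ is a martingale;*

*(b) $f\in\overline C^Q$, and $f=(H\cdot X)_T$ for a $Q$-martingale $H\cdot X$.*

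**Proof.** Take $0=t_0<t_1<\dots\uparrow T$. On $[t_k,t_{k+1})$ let $\mathcal F_t$ be the completion of $\mathcal G_k$, and put $\mathcal F_T=\mathcal F$. Choose $c_k\in(0,1]$ with $c_k|Y_k-Y_{k-1}|\le2^{-k}$, and set

$$X_t=\sum_{k\ge1,\ t_k\le t}c_k(Y_k-Y_{k-1}).$$

The series converges uniformly, which gives (a). Each $Y_k$ lies in $K\cap L^\infty$, so $f\in\overline C^Q$. Finally, $X$ is the integral of a bounded, strictly positive deterministic function against the martingale $E_Q[f\mid\mathcal F_t]$. Take for $H$ the reciprocal of that function. ■

### 2.4 A construction with continuous prices

**Proposition 5** *If (4) fails, there are a market of type $\nu$ with one bounded continuous asset and an $x\in\mathbb R$ such that $W_Q(x)\ge U(x)+\frac12$.*

**Proof.** *The events.* Let $h$ and $\varphi$ violate (4). They still do so after multiplication by positive constants, after $h$ is rounded down to an integer power of $2$, and after multiplication by indicators of strips of width $1/3$. The last operation turns $\Lambda(s)$ into $\Lambda(3s)/3\ge\Lambda(s)/3$ for $s<1/3$.

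Let $I_1,I_2,I_3$ be disjoint strips of width $1/3$. We may thus assume that $h$ vanishes off $I_1$, that $\varphi$ vanishes off $I_2$, that the nonzero values of $h$ are powers of $2$, and that

$$E\ell(h)<\infty,\qquad\Lambda_h(s)\Lambda_{\varphi/Z}(s)\ge4s\quad\text{for small }s .$$

Since $\Lambda_{\varphi/Z}(0+)=0$, the variable $h$ is unbounded. Put

$$A_k=\{h=2^k\},\qquad s_k=2^{-k}E_Q[h1_{\{h\ge2^k\}}]>0 .$$

Then $s_k=Q(A_k)+2s_{k+1}$ and $2^ks_k\to0$. Taking $a=2^k$ in the definition of $\Lambda_h$ gives $\Lambda_h(s_k)\le2^{k+1}s_k$. Hence $\Lambda_{\varphi/Z}(s_{k+1})\ge2^{-k}$ for large $k$.

Fix a large $n$, with $s_n\le1/3$. The space is atomless, so from upper level sets of $\varphi/Z$, with ties split, we obtain decreasing events $J_k\subseteq I_2$, $k\ge n$, such that

$$E[\varphi1_{J_k}]=2^{-k},\qquad Q(J_k)\le s_{k+1}.$$

Enlarge each $J_k\setminus J_{k+1}$ to an event $D_k$ with $Q(D_k)=s_{k+1}$, by adding disjoint pieces of $I_3$. There is room, because $\sum_{k\ge n}s_{k+1}\le s_n$. Set

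$$B_k=\bigcup_{j\ge k}(A_j\cup D_j),\qquad B=B_n,\qquad\rho=\varphi1_{J_n},\qquad dR=\rho\,dP .$$

We have $Q(A_j\cup D_j)=s_j-s_{j+1}$, so $Q(B_k)=s_k$. Also $R(B_k)=2^{-k}$, and $R$ is carried by $B$. Consequently

$$Q(D_k)=Q(B_{k+1}),\qquad R(D_k)=R(B_{k+1}).\tag{10}$$

*The market.* Let $b$ be a continuous martingale on $[0,1]$ with symmetric law, $b_0=0$ and $|b_1|=1$. One example is the Brownian martingale closed by the sign of the terminal position. Adjoin independent copies $b^k$ of the process $(b_1b_t)_t$, which ends at $+1$. Multiplying $b^k$ by an independent fair sign restores the law of $b$.

Put $\xi_k=1_{B_{k+1}}-1_{D_k}$ and take $0<t_n<t_{n+1}<\dots\uparrow T$. Let $X=0$ up to $t_n$, and

$$X_t=X_{t_k}+2^{-k}\xi_k\,b^k_{(t-t_k)/(t_{k+1}-t_k)}\qquad\text{for }t_k\le t\le t_{k+1}.$$

Then $X$ is bounded and extends continuously to $T$. Use the filtration generated by $X$ and by the disclosure of $|\xi_k|$ at time $t_k$, with the usual augmentation and $\mathcal F_T=\mathcal F$.

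On $\{\xi_k\ne0\}$ all earlier signs equal $+1$. There, by (10), $\xi_k$ is a fair sign independent of the past and of $b^k$, under both $Q$ and $R$. So $X$ is a martingale under both measures.

*The gap.* Let $f=(2^n-h)1_B$. The claim $-\sum_{k=n}^{m-1}2^k\xi_k$ belongs to $K\cap L^\infty$. It equals $f$ off $B_m$ and $2^n-2^m$ on $B_m$. Its distance from $f$ in $L^1(Q)$ is therefore at most $2^{m+1}s_m$, which tends to zero. Thus $f\in\overline C^Q$, and for $x=-2^n$,

$$W_Q(x)\ge Eu(x+f)=u(x)P(B^c)-E[\ell(h)1_B].$$

Every $g\in K$ vanishes off $B$, where $X$ is constant. On $B$ we use

$$u(x+g)\le\Phi(\rho+Z)+(x+g)(\rho+Z).$$

Here $E[g(\rho+Z)]\le0$, and $xE[(\rho+Z)1_B]\le xR(B)=-1$. By (F1) and Lemma 1 (c),

$$U(x)\le u(x)P(B^c)-1+E[(\Phi(Z)+\ell^*(\varphi+Z))1_B].$$

The integrable variable $\ell(h)+\Phi(Z)+\ell^*(\varphi+Z)$ does not depend on $n$. Moreover $P(B)\to0$ as $n\to\infty$, because $Q(B)=s_n\to0$. The claim follows for large $n$. ■

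### 2.5 Proofs of the theorems

**Proof of Theorem 1.** i) By the closed graph theorem, the norms of $L^\ell(P)$ and $L^\ell(Q)$ are equivalent. Let $f\in\overline C^Q$ with $f^-\in L^\ell$. By Jensen's inequality, the variables $G_\sigma^-\le E_Q[f^-\mid\mathcal F_\sigma]$ are bounded in $L^\ell(Q)$, and hence in $L^\ell(P)$. Apply Proposition 2.

ii) We first find $h\in L^\ell_+$ with $\Gamma(h)=\infty$. The argument adapts the known principle that uniformly bounded conditional expectations force rearrangement invariance.

Take $g_1\ge0$ in exactly one of $L^\ell(P)$ and $L^\ell(Q)$. Let $g_2$ be a function of a new uniform variable, distributed as $g_1$ is under $Q$. Then $g_2\in L^\ell(P)$ if and only if $g_1\in L^\ell(Q)$. So $g_1$ and $g_2$ have the same $Q$-law, and exactly one of them lies in $L^\ell(P)$. Call that one $h_0$ and the other $g_0$.

With a new strip $I$ of width $1/2$, put $h=h_01_I$ and $\chi=h_01_I+g_01_{I^c}$. Under $Q$ the variable $\chi$ is independent of $I$, so

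$$E_Q[h\mid\chi]=\chi/2\notin L^\ell(P).$$

Thus $\Gamma(h)=\infty$. After rescaling we may assume $E\ell(2h)<\infty$, so that $u(x-h)$ is integrable by concavity.

Since $Q\ne P$, (F3) provides a bounded $g$ with

$$E_Q[g]=0,\qquad Eu(x+g)>\max\{u(x),\,U_Q(x)-\delta\}.$$

Jensen's inequality gives $E[g]>0$.

Apply Proposition 4 with $F=h$. Extend each $\mathcal G_k$, $k\ge1$, by all measurable subsets of $B^c$, and let $\mathcal G_0$ be trivial. Set

$$f=(g+c)1_{B^c}-h1_B,$$

with the constant $c$ chosen so that $E_Q[f]=0$. For $k\ge1$ the variable $Y_k=E_Q[f\mid\mathcal G_k]$ equals $g+c$ on $B^c$ and $-N_k$ on $B$. Take the market of Lemma 3.

As $\varepsilon\to0$ we have $c\to0$ and $Eu(x+f)\to Eu(x+g)$. So $W_Q(x)\ge U_Q(x)-\delta$ for small $\varepsilon$.

Next, $\kappa\triangleq E[(g+c)1_{B^c}]$ tends to $E[g]>0$. By Proposition 4 (c), $Y$ is a martingale under the measure with density $1_{B^c}+\kappa\rho$. Put $\lambda=u'(x)$, fix $t>0$, and apply Lemma 1 (d) with

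$$y=\lambda(1_{B^c}+\kappa\rho)+tZ .$$

On $B$ we have $\Phi(y)\le\Phi(tZ)+\ell^*(2tZ)+\ell^*(2\lambda\kappa\rho)$. Since $P(B)$ and $\|\rho\|_{\ell^*}$ tend to zero, so do $E[\Phi(y)1_B]$ and $E[y1_B]$. Hence

$$\limsup_{\varepsilon\to0}U(x)\le E\Phi(\lambda+tZ)+x(\lambda+t).$$

As $t\downarrow0$, the right side tends to $\Phi(\lambda)+x\lambda=u(x)$ by dominated convergence. So $U(x)\le u(x)+\delta$ for small $\varepsilon$. ■

**Proof of Theorem 2.** Part i) follows from Proposition 3, and part ii) from Proposition 5. ■

**Proof of Theorem 3.** Write $F=F_\lambda$, $c=E_Q[F]$ and $f=c-F$. By (F2), $\ell(F^+)=u^-(-F)$ is integrable, so $F^+\in L^\ell$.

i) Necessity follows from (F1) and (F2). Conversely, let $f\in\overline C^Q$. Then $G_\sigma^-\le|c|+(E_Q[F\mid\mathcal F_\sigma])^+$ is bounded in $L^\ell$. Proposition 2 gives $f\in K_\Phi$, and $Q$ is optimal by (F2).

ii) The variable $F$ is not constant, so $Q(f>0)>0$. Apply Proposition 4 with $\varepsilon$ so small that $D\triangleq\{f>0\}\setminus B$ is not null, that $cR(B)<1$, and that $\int F^+dR<1$. The last two requirements can be met by (6).

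Extend $(\mathcal G_k)_{k\ge1}$ to $B^c$ by increasing finite $\sigma$-fields which contain $D$ and together generate $F$ there. Let $\mathcal G_0$ be trivial. Lemma 3 applies to $Y_k=E_Q[f\mid\mathcal G_k]$ and gives the required representation of $f$.

Define $\kappa>0$ by $\kappa E_Q[f1_D]=1-cR(B)$, and put $\mu=R+\kappa Q(\cdot\cap D)$. Since $Y_k=c-N_k$ on $B$,

$$\int Y_1\,d\mu=cR(B)-1+\kappa E_Q[f1_D]=0 .$$

From time $1$ on, $Y$ is a martingale under both summands of $\mu$. Thus $X$ is a $\mu$-martingale, and the normalization of $\mu+Q$ lies in $M_\Phi$ by Lemma 1 (d). However,

$$\int f\,d(\mu+Q)=1-\int F\,dR\in(0,+\infty].$$

So $f\notin K_\Phi$, and by (F2) the measure $Q$ does not solve (1). ■

### 2.6 Computations for the exponential utility

**Proof of Corollary 1.** Here $\ell(m)=e^m-1$, $L^{\ell^*}=L\log L$ and $F_\lambda=\log(\lambda Z)$. Item (a) is the equivalence of (iv) and (vi) in [15], Theorem 4.7.

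(b) Choose $\zeta$, uniform on $(0,1)$ under $P$, such that $Z$ is a nondecreasing function of $\zeta$. Among events of given $P$-measure, the lower level sets of $\zeta$ have the least $Q$-measure and the upper level sets the greatest. Put

$$s(p)=Q(\zeta\le p),\qquad h_0=-\log(1-\zeta),\qquad a(p)=\frac{\Lambda_{h_0}(s(p))}{s(p)} .$$

The function $s$ is an increasing homeomorphism of $[0,1]$, and $a(0+)=\infty$.

Let $h\ge0$ with $\|h\|_\ell\le1$, that is, $Ee^h\le2$. Markov's inequality gives $P(h>t)\le P(h_0+\log2>t)$. By the extremal property, the same inequality holds under $Q$. Hence

$$\Lambda_h(s(p))\le s(p)\,(a(p)+\log2).\tag{11}$$

We claim that

$$a(p)/4-\log2\le e(p)\le a(p)+\log2 .\tag{12}$$

If $P(A)\ge p$, then $Q(A)\ge s(p)$. The variable $h=1_A\log^+(Z/Q(A))$ satisfies $Ee^h\le2$, and

$$\operatorname{Ent}(Q(\cdot\mid A))\le E_Q[h\mid A]\le\Lambda_h(s(p))/s(p).$$

The upper bound in (12) now follows from (11).

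For the lower bound, let $A$ be the union of $\{\zeta\le p\}$ and the upper level set of $\zeta$ of $Q$-measure $s(p)$. Then $E_Q[h_0\mid A]\ge a(p)/2$. The variational inequality for entropy gives

$$\operatorname{Ent}(Q(\cdot\mid A))\ge E_Q[h_0/2\mid A]-\log Ee^{h_0/2}\ge a(p)/4-\log2 .$$

Let $\varphi^\#$ be the decreasing rearrangement of $\varphi$ under $P$. Since $Q(A)\le s(p)$ implies $P(A)\le p$, we have $\Lambda_{\varphi/Z}(s(p))\le\int_0^p\varphi^\#$, with equality when $\varphi=\varphi^\#(\zeta)$. By (11), it suffices to test (4) with $h=h_0$. In view of (12), condition (4) fails exactly when some nonincreasing $\psi\ge0$ in $L\log L(0,1)$ satisfies

$$\int_0^p\psi(t)\,dt\ge\frac1{e(p)}\qquad\text{for small }p .\tag{13}$$

If (13) holds, then $\int_{0+}dp/(p\,e(p))$ converges, because by (6)

$$\int_0^1\frac{dp}{p}\int_0^p\psi(t)\,dt=\int_0^1\psi(t)\log\frac1t\,dt<\infty .$$

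Conversely, suppose that this integral converges. For $j\ge j_0$, with $j_0$ large, put $w_j=1/e(2^{-j})$ and $\delta_j=w_j-w_{j+1}\ge0$. Then $\sum w_j<\infty$, and so $\sum j\delta_j<\infty$. Let

$$\psi=2\sum_{j\ge j_0}\delta_j2^j1_{(0,2^{-j})}.$$

For $2^{-i-1}\le p\le2^{-i}$ with $i\ge j_0$, we get $\int_0^p\psi\ge w_i\ge1/e(p)$. Moreover,

$$\psi(t)\le\frac{2w_{j_0}}t,\qquad\int_0^1\psi(t)\log\frac1t\,dt=2\sum_j\delta_j(1+j\log2)<\infty .$$

Thus $\psi\in L\log L$, and (13) holds.

(c) Adding a constant does not affect the finiteness of $\Gamma$, so take $F=\log Z$. We have $\|1_A\|_\ell=1/\log(1+1/P(A))$. Hence $\Gamma(F)<\infty$, applied to the $\sigma$-field generated by $A$, gives (5). Conversely, (5) applied to $A=\{E_Q[F\mid\mathcal G]>m\}$ gives $P(A)\le e^{1-m/c}$. This bounds the norms uniformly in $\mathcal G$. ■

**Verification of Example 1.** The statement on (3) follows from Corollary 1 (a). Since $Z$ is bounded, $e(p)\le\log\|Z\|_\infty+\log(1/s(p))$. Upper level sets of $\zeta$ have $P$-measure at most their $Q$-measure, so $a(p)\ge\log(1/s(p))$. By (12), $e(p)$ has the order of $\log(1/s(p))$.

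If $z$ is the quantile function of $Z$, then $\frac p2z(\frac p2)\le s(p)\le p\,z(p)$. So $e(p)$ has the order of $\log(1/p)\,(\log\log(1/p))^\theta$. The integral in Corollary 1 (b) diverges exactly for $\theta\le1$. ■

**Verification of Example 2.** As $b<1$, the density has no negative moment, so (3) fails. As $a>1$, we also have $-\log Q(\log Z>t)\sim t^a$. By Jensen's inequality,

$$E_Q[\log Z\mid A]\le c\,(1+\log(1/Q(A)))^{1/a}.$$

From $Q(A)\ge e^{-t}\,(P(A)-P(\log Z<-t))$ we get

$$\log(1/Q(A))\le c'\,(1+\log(1/P(A)))^{1/b}.$$

So (5) holds if $ab\ge1$.

Conversely, take $A=\{\log Z>(t/2)^{1/a}\}\cup\{\log Z<-t\}$. The first part has $Q$-measure $e^{-(1/2+o(1))t}$. On the second part, the $Q$-integral of $1+|\log Z|$ is at most $(1+t)e^{-t}$. Hence

$$E_Q[\log Z\mid A]\ge(1-o(1))(t/2)^{1/a},\qquad\log(1/P(A))\le(1+o(1))\,t^b,$$

and (5) forces $ab\ge1$. ■
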